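# An Exchange Method for Proving the Convergence of Learning Identification

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short proof is given of the theorem of Nagumo and Noda on learning identification, now known as the normalized LMS algorithm. For noise-free measurements, a coefficient $0<\alpha<2$, and arbitrary random inputs, the theorem says that, with probability one, the identifier converges to the true system exactly when the conditional means of the relative decreases of the squared error have an infinite sum. A step at which the error is already zero is counted as a full decrease.

Both directions are read from one expectation, obtained by exchanging two factors in a telescoping sum. No Borel–Cantelli lemma, martingale theorem, stopping time, or infinite product is used.

## I. Introduction

The convergence of an error-correcting procedure with random inputs is usually deduced from a general limit theorem. Nagumo and Noda[^1] express the squared error as a product, pass from the product to a series, and pass from this series to the series of its conditional means. The last passage is Lévy's extension of the Borel–Cantelli lemma,[^2] whose customary proof requires stopping times and the martingale convergence theorem. Freedman[^3] derived the lemma from exponential inequalities, and Chen[^4] gave a very short elementary proof of it. With either of these, the argument still consists of a reduction followed by a separate proof of the lemma.

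The proof below works directly with the error and dispenses with the lemma. It is called the "exchange method." The only probabilistic facts needed are the defining property of a conditional mean and the termwise integration of a nonnegative series. The theorem is that of Nagumo and Noda, and telescoping weights are an old device, used by Chen in particular. The contribution is the shorter argument that results when the squared error itself is taken as one of the weights.

## II. Principle of the Exchange Method

Let $\mathbf w\in\mathbb R^N$ be the weighting function of the unknown system, and let $\mathbf v_1\in\mathbb R^N$ be any fixed initial value of the identifier. Steps are numbered from $1$ instead of $N+1$.

The inputs $\mathbf x_1,\mathbf x_2,\dots$ are arbitrary random vectors in $\mathbb R^N$. No independence, stationarity, or moment condition is imposed, so that overlapping windows of a scalar signal are included. The system and the identifier have the outputs $y_j=(\mathbf w,\mathbf x_j)$ and $z_j=(\mathbf v_j,\mathbf x_j)$, and the adjustment is

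$$\mathbf v_{j+1}=\mathbf v_j+\alpha\,(y_j-z_j)\frac{\mathbf x_j}{\|\mathbf x_j\|^2}\qquad(0<\alpha<2). \tag{1}$$

No adjustment is made when $\mathbf x_j=0$.

Write $\mathbf u_j\triangleq\mathbf w-\mathbf v_j$ and $V_j\triangleq\|\mathbf u_j\|^2$. For $\mathbf x_j\ne0$, expansion of the square gives

$$V_{j+1}=\left\|\mathbf u_j-\alpha\frac{(\mathbf x_j,\mathbf u_j)}{\|\mathbf x_j\|^2}\,\mathbf x_j\right\|^2=V_j-\alpha(2-\alpha)\frac{(\mathbf x_j,\mathbf u_j)^2}{\|\mathbf x_j\|^2}. \tag{2}$$

The relative decrease of the squared error is therefore

$$\xi_j\triangleq\alpha(2-\alpha)\frac{(\mathbf x_j,\mathbf u_j)^2}{\|\mathbf x_j\|^2\|\mathbf u_j\|^2}. \tag{3}$$

The original paper leaves (3) undefined when its denominator vanishes. Here $\xi_j\triangleq0$ if $\mathbf x_j=0$ and $\mathbf u_j\neq0$, and $\xi_j\triangleq1$ if $\mathbf u_j=0$. (Other choices for the latter value are treated in Section IV-A.) In every case,

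$$V_j-V_{j+1}=V_j\xi_j,\qquad 0\le\xi_j\le1. \tag{4}$$

Finally, let

$$\eta_j\triangleq E\{\xi_j\mid\xi_1,\dots,\xi_{j-1}\}, \tag{5}$$

where a version with values in $[0,1]$ is chosen, and $\eta_1=E\{\xi_1\}$.

**Convergence theorem (Nagumo and Noda).** *For the noise-free procedure (1), with any initial value, any random input sequence, and $\xi_j$, $\eta_j$ as defined above, it holds with probability one that*

$$\mathbf v_j\to\mathbf w\quad\text{if and only if}\quad\sum_{j=1}^\infty\eta_j=\infty. \tag{6}$$

The idea of the proof is the following. If $C$ is a bounded measurable function of $\xi_1,\dots,\xi_{j-1}$, then (5) says that

$$E\{C\xi_j\}=E\{C\eta_j\}. \tag{7}$$

Thus $\xi_j$ and $\eta_j$ may be exchanged in an expectation whenever their weight is known before the $j$th step. By (4), the procedure supplies one such weight, $V_j$, which makes the terms $\xi_j$ summable. An exponential supplies another, which makes the terms $\eta_j$ summable. After the exchange, the first weight yields sufficiency and the second yields necessity. The complete proof is in Appendix I.

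The theorem also contains the intermediate criterion of the original paper. A nonrandom input has $\eta_j=\xi_j$, so that, for each individual input sequence, $\mathbf v_j\to\mathbf w$ if and only if $\sum\xi_j=\infty$.

## III. Comparison of the Exchange Method with Earlier Proofs

The shortest earlier route known to the writer is the reduction of Nagumo and Noda followed by Chen's proof of the lemma. On that route, sufficiency is reached in two stages,

$$\sum\eta_j=\infty\ \Longrightarrow\ \sum\xi_j=\infty\ \Longrightarrow\ V_j\to0. \tag{8}$$

For the first stage, a weight is constructed from the partial sums of the $\xi_j$. Since it may not depend on the current term, an estimate of the jump caused by that term is also required. For the second stage, the error is written as a product and compared with the series.

The choice of $V_j$ as the weight removes the construction, the jump estimate, and the second stage together. This weight is known one step ahead, it telescopes exactly, and it is the quantity whose limit is sought. Table I summarizes the comparison.

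**TABLE I**
Ingredients of a Complete Proof of (6)

| Ingredient | Original proof | Original reduction with Chen's proof | Exchange method |
|---|---|---|---|
| Martingale convergence and stopping times | yes | no | no |
| Conditional Borel–Cantelli lemma as a separate step | yes | yes | no |
| Estimate of the last jump | yes | yes | no |
| Auxiliary weights to be constructed | — | two | one |
| Passage between product and series | both directions | both directions | only inequality (13) |

The larger saving is over the original proof. The route through Chen's note is already elementary, and the saving over it lies in the last four rows.

The individual estimates have familiar antecedents. The bound on $\sum V_j\eta_j$ is the usual stochastic Lyapunov estimate, an elementary special case of the theorem of Robbins and Siegmund.[^5] Their theorem is also used, in current work,[^6] to pass from the convergence of $\sum\eta_j$ to that of $\sum\xi_j$. That passage is made here by an exponential variant of Chen's weight. Inequality (13) is a form of the Weierstrass product inequality. None of these results is assumed in Appendix I.

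## IV. Some Modifications of the Convergence Theorem

### A. Exact Identification in Finitely Many Steps

The value assigned to $\xi_j$ at $\mathbf u_j=0$ is used only once in Appendix I, to ensure that $V_n>0$ in (13). Hence the same proof gives a statement valid for any assigned value in $[0,1]$: *with probability one, $\mathbf v_j\to\mathbf w$ if and only if either $\sum\eta_j=\infty$ or $\mathbf v_n=\mathbf w$ for some $n$.*

If the assigned value is zero, the second alternative cannot be omitted. For $N=1$, $\alpha=1$, $\mathbf x_j\equiv1$, and $\mathbf v_1\ne\mathbf w$, one has $\mathbf v_2=\mathbf w$ although $\sum\eta_j=1$. The question does not arise when $\alpha\ne1$ and $\mathbf v_1\neq\mathbf w$, since (2) then gives $V_{j+1}\ge(1-\alpha)^2V_j>0$.

### B. Other Conditioning and Other Adjustments

Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be $\sigma$-fields such that $V_j$ is $\mathcal G_j$-measurable. For example, $\mathcal G_j$ may be generated by $\mathbf x_1,\dots,\mathbf x_{j-1}$. If (5) is replaced by $\eta_j=E\{\xi_j\mid\mathcal G_j\}$, both weights in Appendix I are $\mathcal G_j$-measurable, and (6) follows as before.

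Moreover, the adjustment enters the proof only through (4). The theorem therefore holds for any procedure whose error never increases, with $\xi_j=1-V_{j+1}/V_j$ when $V_j>0$ and $\xi_j=1$ otherwise. By (2), this includes random coefficients $\alpha_j\in[0,2]$. It also includes the repeating method of Nagumo and Noda, in which each step consists of several adjustments (1) on stored data. Their quantizing method is not covered, because it can increase the error.

## V. Conclusion

The necessary and sufficient condition of Nagumo and Noda has been proved for noise-free learning identification with arbitrary random inputs and $0<\alpha<2$, and the case of exact identification in finitely many steps has been made explicit. The proof consists of one telescoping sum, one exchange under the expectation, and an inspection of the resulting series.

## Appendix I
## Proof of the Convergence Theorem

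Put $Q_0\triangleq1$ and $Q_j\triangleq e^{-(\eta_1+\cdots+\eta_j)}$, so that

$$Q_{j-1}-Q_j=Q_j(e^{\eta_j}-1)\ge Q_j\eta_j. \tag{9}$$

Adding (4) and (9) over $j$ gives

$$\sum_{j=1}^\infty(V_j\xi_j+Q_j\eta_j)\le V_1+1. \tag{10}$$

By (4) and (5), both $V_j$ and $Q_j$ are bounded measurable functions of $\xi_1,\dots,\xi_{j-1}$. All terms being nonnegative, (7) may be applied term by term:

$$E\Big\{\sum_{j=1}^\infty(V_j\eta_j+Q_j\xi_j)\Big\}=E\Big\{\sum_{j=1}^\infty(V_j\xi_j+Q_j\eta_j)\Big\}\le V_1+1. \tag{11}$$

Consequently, with probability one,

$$\sum V_j\eta_j<\infty\qquad\text{and}\qquad\sum Q_j\xi_j<\infty. \tag{12}$$

Fix an outcome for which (12) holds.

If $\sum\eta_j=\infty$, the first series in (12) shows that the nonincreasing sequence $V_j$ cannot have a positive limit. Hence $\mathbf v_j\to\mathbf w$.

If $\sum\eta_j<\infty$, then $Q_j$ is bounded away from zero, and the second series in (12) shows that $\sum\xi_j<\infty$. Choose $n$ with $\sum_{j\ge n}\xi_j\le\frac12$. Then $\xi_n\ne1$, so $V_n>0$. For every $m>n$, (4) gives

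$$V_m=V_n-\sum_{j=n}^{m-1}V_j\xi_j\ \ge\ V_n\Big(1-\sum_{j\ge n}\xi_j\Big)\ \ge\ \frac{V_n}{2}>0. \tag{13}$$

Hence $\mathbf v_j\not\to\mathbf w$. This proves (6). ∎

## Appendix II
## Identification Time for Independent Inputs

For completeness, the identification time of Nagumo and Noda for procedure (1) is recovered from (2). The calculation is theirs, written in scalar form, and it is not used in Appendix I.

Suppose that the vectors $\mathbf x_j$ are independent and almost surely nonzero, and that the components of each are independent with a common distribution symmetric about zero. Let $\mathbf a=\mathbf x_j/\|\mathbf x_j\|$. Reversing the sign of one component shows that $E\{a_pa_q\}=0$ for $p\ne q$. The $N$ numbers $E\{a_p^2\}$ are equal and have sum one. Thus $E\{(\mathbf a,\mathbf u)^2\}=\|\mathbf u\|^2/N$ for each fixed $\mathbf u$. Since $\mathbf u_j$ is independent of $\mathbf x_j$, (2) yields

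$$E\{V_{j+1}\}=(1-\lambda)E\{V_j\}=(1-\lambda)^jV_1,\qquad\lambda\triangleq\frac{\alpha(2-\alpha)}{N}. \tag{14}$$

Take $\mathbf v_1=0$, $\mathbf w\ne0$, $0<\varepsilon<1$, and $\lambda<1$. The first $j$ at which the rms normalized error $\sqrt{E\{V_j\}}/\|\mathbf w\|$ is at most $\varepsilon$ is then

$$\overline T(\varepsilon)=1+\left\lceil\frac{2\ln\varepsilon^{-1}}{-\ln(1-\lambda)}\right\rceil. \tag{15}$$

For fixed $\alpha$ and $\varepsilon$, this is asymptotic to $2N\ln\varepsilon^{-1}/\{\alpha(2-\alpha)\}$ as $N\to\infty$. In the remaining case $\lambda=1$, that is, $N=\alpha=1$, a single adjustment identifies the system.

[^1]: J. Nagumo and A. Noda, "A learning method for system identification," *IEEE Trans. Automatic Control*, vol. AC-12, pp. 282–287, June 1967. The theorem is the equivalence of (32) and (33) in Appendix I of that paper.

[^2]: J. L. Doob, *Stochastic Processes*. New York: Wiley, 1953, p. 323.

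[^3]: D. Freedman, "Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Ann. Probab.*, vol. 1, pp. 910–925, December 1973.

[^4]: L. H. Y. Chen, "A short note on the conditional Borel-Cantelli lemma," *Ann. Probab.*, vol. 6, pp. 699–700, August 1978.

[^5]: H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, J. S. Rustagi, Ed. New York: Academic Press, 1971, pp. 233–257.

[^6]: P. L. Combettes and J. I. Madariaga, "Almost supermartingale extensions of Olivier's theorem," arXiv:2607.02489, July 2026, Corollary 2.5.
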